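\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\cop}{\mathbb{COP}(n)}
\newcommand{\cp}{\mathbb{CP}(n)}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\In}{{\rm In}}

\begin{document}

\title{The Inertias of Normals of Maximal Faces of Completely Positive Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every maximal face of the cone of completely positive matrices is cut out by a copositive matrix. We determine which inertias such a matrix can have, and show that the same list describes the exposed and the extremal copositive matrices. Apart from two elementary cases of ranks one and two, all inertias with at least three positive and at least two negative eigenvalues occur, with one infinite family of exceptions: a nonsingular extremal copositive matrix with exactly three positive eigenvalues must have odd order. The reason is that the zeros of an exposed matrix of this inertia define a regular tournament on its indices. Every other inertia in this range is realized by an exposed matrix with positive diagonal.
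\end{abstract}

\section{Introduction}\label{S1}

Many nonconvex quadratic and combinatorial problems can be written as linear problems over the cone $\cp$ of completely positive matrices or over its dual, the copositive cone $\cop$; see \cite{Burer}. The faces of these cones are therefore of interest in optimization. Each exposed ray of $\cop$ determines a maximal face of $\cp$ \cite{Dickinson}, but the extreme rays of $\cop$ have been classified only for $n\le 6$ \cite{H5,Afonin}. For larger $n$ one looks for invariants whose range can be found without a classification.

One such invariant is the dimension of a maximal face. Kostyukova and Tchemisova \cite{KT} proved that its least value is $n$ for odd $n\ge5$ and at most $n+3$ for even $n\ge 6$. For odd $n$ they use a circulant matrix of Hildebrand \cite{Hcirc}, whose eigenvalues are
$$4\Big(\cos\frac{2\pi j}{n}-\cos\frac{\pi}{n+1}\Big)\Big(\cos\frac{2\pi j}{n}-\cos\frac{3\pi}{n+1}\Big),\qquad j\in\Z_n.$$
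For even $n$ they border a matrix of this kind in a way that only adds a zero eigenvalue. Hence all the faces behind their estimates are cut out by matrices with exactly two negative eigenvalues. This suggests a question: \emph{which inertias can a copositive matrix have if it cuts out a maximal face of $\cp$?}

In this paper we answer the question for every $n\ge2$. Let $p,q,z$ be the numbers of positive, negative and zero eigenvalues. Besides $(p,q)=(1,0)$ and $(p,q)=(1,1)$, the inertias that occur are exactly those with
$$p\ge3,\quad q\ge2,\qquad\text{except }(p,q,z)=(3,n-3,0)\text{ for even }n.$$
The list is the same for exposed and for extremal matrices. The inequalities $p\ge 3$, $q\ge2$ are the elementary part of this statement. The main results are the parity restriction, which comes with a structure theorem, and the realization of all remaining inertias.

The closest earlier question that we know of concerns the rank. Shaked-Monderer et al.\ \cite[Theorem 3.1, Remark 3.1]{SBBJS} described the extremal matrices of ranks one and two and asked which ranks occur for $n\ge6$. Our constructions start from known matrices. For $q=2$ we use another circulant matrix from \cite{Hcirc}. For $p=3$ we deform a circulant family that Lavi \cite{Lavi} introduced to bound the cp-rank; it extends examples of orders five \cite{H5} and seven \cite{BSU}. Copositivity and the zeros of the undeformed family were established in \cite{Lavi}. The parametrization of entries by cosines goes back to \cite{DDGH,H5}.

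Section~\ref{S2} fixes notation and collects known facts. Section~\ref{S3} proves the restrictions on the inertia. Section~\ref{S4} contains the constructions and the classification. Section~\ref{S5} states two remaining questions.

\section{Basic notations and definitions}\label{S2}

\subsection{Faces, normals and zeros}

All matrices denoted by $A,B,C$ are real and symmetric, and $n\ge2$. We write $A[x,y]:=x^\top Ay$ and $A[x]:=A[x,x]$. The principal submatrix on an index set $I$ is $A_I$. The standard basis vectors are $e_i$, and $E_{ij}:=e_ie_j^\top+e_je_i^\top$ for $i\ne j$. The \emph{inertia} of $A$ is $\In(A):=(p,q,z)$. We abbreviate ``positive semidefinite'' to PSD. The two cones are
$$\cop:=\{A:\ A[x]\ge0\ \ \forall x\in\R^n_+\},\qquad \cp:={\rm cone}\{xx^\top:\ x\in\R^n_+\}.$$

For $A\in\cop$, put $\mathcal F(A):=\cp\cap A^\perp$. We call $A$ a \emph{normal} of this face. A face is \emph{maximal} if it is maximal under inclusion among the faces different from $\cp$. A nonzero $A\in\cop$ is \emph{extremal} (\emph{exposed}) if it generates an extreme (exposed) ray.

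A \emph{zero} of $A\in\cop$ is a nonzero $u\in\R^n_+$ with $A[u]=0$. It is \emph{minimal} if no zero has a strictly smaller support. The face $\mathcal F(A)$ is generated by the matrices $uu^\top$, where $u$ is a zero. Consequently, $A\neq0$ is exposed if and only if every copositive form that vanishes at all zeros of $A$ is a multiple of $A$.

\begin{theorem}[{\cite[Theorem 2.20]{Dickinson}}]\label{TD}
If $A\in\cop$ is exposed, then $\mathcal F(A)$ is a maximal face of $\cp$.
\end{theorem}

\begin{lemma}\label{Lknown}
Let $A\in\cop$.
\begin{itemize}
\item[a)] If $u$ is a zero with support $I$, then $Au\ge0$, $(Au)_I=0$, and $A_I$ is PSD. If also $(Au)_j=0$, then $A_{I\cup\{j\}}$ is PSD.
\item[b)] Every zero is a sum of minimal zeros. If $I$ is the support of a minimal zero, then $\dim\ker A_I=1$.
\item[c)] If $v$ is orthogonal to all zeros, then $A-\varepsilon vv^\top\in\cop$ for some $\varepsilon>0$.
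\item[d)] If $A$ is extremal and has a negative entry, then every row with a zero diagonal entry is zero.
\end{itemize}
\end{lemma}

Part a) follows by expanding $A[u+ty]$ for small $t>0$. Parts b) and c) are proved in \cite{Hmin}, and d) is \cite[Lemma 3.1]{SBBJS}. The next fact is also classical (cf.\ \cite{CHL}).

\begin{lemma}\label{Lalmost}
If $A$ is not copositive but all its proper principal submatrices are, then all these submatrices are PSD.
\end{lemma}
{\bf Proof.} Take $x>0$ with $A[x]<0$. Suppose that $A[y]<0$ for some $y$ with a zero coordinate. Then $y$ has entries of both signs, and we may assume $A[x,y]\le0$. For a suitable $t>0$ the vector $x+ty$ lies on the boundary of $\R^n_+$, while $A[x+ty]<0$. This is a contradiction. $\ \Box$

\subsection{Tournaments and cosine matrices}

A \emph{tournament} is an orientation of a complete graph. A triple of vertices is \emph{cyclic} if it forms a directed cycle, and \emph{transitive} otherwise. Any four vertices contain a transitive triple. For $n=2k+1$, the \emph{carousel} is the tournament on $\Z_n$ in which $i\to j$ if and only if $j-i\in\{1,\dots,k\}$.

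Given a tournament and numbers $d_{ij}=d_{ji}\in[0,\pi]$ with $d_{ii}=0$, consider the conditions
\begin{align}
&d_{ac}>d_{ab}+d_{bc}&&\text{whenever } a\to b\to c,\ a\to c,\label{C1}\\
&d_{ab}+d_{bc}+d_{ca}\le2\pi&&\text{whenever } a\to b\to c\to a.\label{C2}
\end{align}
A cyclic triple with equality in (\ref{C2}) is called \emph{tight}.

\begin{lemma}\label{Ltour}
Let $d_{ij}\in(0,\pi)$, $i\neq j$, satisfy (\ref{C1}) and (\ref{C2}). Then $A=(\cos d_{ij})$ is copositive. Every tight triple $T$ is the support of a zero $u(T)$, and $(Au(T))_j>0$ for all $j\notin T$.
\end{lemma}
{\bf Proof.} In every triple the three angles have sum at most $2\pi$. Increasing them within $[0,\pi]$ until the sum is $2\pi$ decreases the entries and gives the Gram matrix of three unit vectors in a plane. Hence all principal submatrices of order at most three are copositive.

A transitive triple violates the triangle inequality for angles, so its submatrix is not PSD. By Lemma~\ref{Lalmost}, a minimal non-copositive principal submatrix cannot have order four or more. Thus $A$ is copositive.

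If $T$ is tight, then $A_T$ is the Gram matrix of three pairwise nonparallel planar vectors with a positive linear dependence $u(T)$. The last assertion follows from Lemma~\ref{Lknown}a), since no principal submatrix of order four is PSD. $\ \Box$

\section{Restrictions on the Inertia of Normals of Maximal Faces of the Cone $\cp$}\label{S3}

\subsection{Preliminary Results}

\begin{lemma}\label{Lnormal}
The matrices $E_{ij}$, and the matrices $vv^\top$ where $v$ has entries of both signs, are exposed. Let $A$ be a normal of a maximal face that is not a multiple of one of them. Then every pair of indices lies in the support of a zero of $A$, and the zeros of $A$ span $\R^n$.
\end{lemma}
{\bf Proof.} A form that vanishes at all $x\ge0$ with $x_ix_j=0$ is a multiple of $E_{ij}$. If $v$ has entries of both signs, then $v^\perp$ contains a positive vector. A copositive form vanishing on $v^\perp\cap\R^n_+$ is therefore PSD and vanishes on $v^\perp$, so it is a multiple of $vv^\top$. This proves the first assertion.

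If no support contains $\{i,j\}$, then $\mathcal F(A)\subset\mathcal F(E_{ij})$. By maximality these faces coincide, and $A$ is a multiple of $E_{ij}$. Hence all pairs are covered. If $v\ne0$ is orthogonal to all zeros, then $v$ has entries of both signs, because every index lies in a support. The same argument shows that $A$ is a multiple of $vv^\top$. $\ \Box$

\begin{lemma}\label{Lbounds}
If $A\in\cop$ has positive diagonal and its zeros span $\R^n$, then $p\ge3$ and $q\ge2$.
\end{lemma}
{\bf Proof.} Scale $A$ to unit diagonal. Write $A=X^\top X-Y^\top Y$, where $X$ has $p$ rows, $Y$ has $q$ rows, and all these rows are independent. Any zeros $u,v$ satisfy $\|Xu\|=\|Yu\|$ and $A[u,v]\ge0$. If $q=0$, this gives $A=0$. If $q=1$, the Cauchy--Schwarz inequality shows that $(Xu,Yu)$ and $(Xv,Yv)$ are proportional whenever $Yu$ and $Yv$ have the same sign, so $p+q\le2$. It remains to exclude $p\le2$.

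Suppose that $p\le 2$, and regard the columns $X_i$ as vectors in $\R^2$. The sum $w$ of a spanning set of zeros satisfies $Aw>0$. If $x\ge0$ and $Xx=0$, then $Yx=0$ by copositivity, so $w^\top Ax=0$ and $x=0$. Hence the $X_i$ lie in an open half-plane.

Let $u$ be a minimal zero with support $I$. A vector of $\ker X$ supported in $I$ lies in $\ker A_I$. It is thus a multiple of $u$, and so it vanishes. Therefore $I=\{i,j\}$, the vectors $X_i,X_j$ are independent, $A_{ij}=-1$, and $u$ is a multiple of $e_i+e_j$. Call such indices $i,j$ neighbours.

Suppose that $j$ has neighbours $i,l$ with $X_i,X_l$ on opposite sides of $X_j$. Then $X_j=\lambda X_i+\mu X_l$ with $\lambda,\mu>0$. From $A(e_i+e_j)\ge0$ we get $A_{il}\ge1$. Hence $A[\lambda e_i-e_j+\mu e_l]>0$, which is impossible for a vector of $\ker X$. So the neighbours of each index lie on one side of it, and the graph of neighbours is bipartite. The $\pm1$ vector of a bipartition is orthogonal to all zeros, a contradiction. $\ \Box$

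\medskip

Now let $\In(A)=(3,n-3,0)$ and write $A=X^\top X-Y^\top Y$ as above. Put
$$\Delta(x,y,v):=\det(Xx,Xy,Xv).$$
The form $A$ is negative definite on $\ker X$. Hence every subspace on which $A$ is PSD has dimension at most three, and if its dimension is three, then $\Delta\ne0$ on each of its bases.

\begin{lemma}\label{Lorient}
Let each of the triples $x,y,u$ and $x,y,v$ be linearly independent. Suppose that $A$ is PSD on ${\rm span}\{x,y,v\}$ and
$$A[u]=A[u,x]=A[u,y]=0,\qquad A[u,v]>0.$$
Then $\Delta(x,y,u)\,\Delta(x,y,v)>0$.
\end{lemma}
{\bf Proof.} The form is PSD on ${\rm span}\{x,y,u\}$, so $\Delta(x,y,u)\ne0$. Let $t\ge0$. The vectors $x,y,v+tu$ are independent, because $A[u,v+tu]\ne0$. Their Gram matrix with respect to $A$ is that of $x,y,v$ plus ${\rm diag}(0,0,2tA[u,v])$, so it is PSD. Thus $\Delta(x,y,v)+t\Delta(x,y,u)\ne0$ for all $t\ge0$. $\ \Box$

\subsection{Nonsingular matrices with three positive eigenvalues}

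We can now prove the first main result.

\begin{theorem}\label{Tparity}
Let $n\ge5$, $A\in\cop$ and $\In(A)=(3,n-3,0)$. Suppose that every pair of indices lies in the support of a zero of $A$. Then $n$ is odd.

Moreover, after a positive diagonal scaling and a renumbering of the indices by $\Z_n$, we have $A=(\cos d_{ij})$, where the $d_{ij}\in[0,\pi]$ satisfy (\ref{C1}) for the carousel, and every three-element support of a zero is a cyclic triple of the carousel.
\end{theorem}
{\bf Proof.} All principal submatrices of order two are PSD, and $A$ has no zero row. So we may assume that $A_{ij}=\cos d_{ij}$ with $d_{ii}=0$ and $d_{ij}\in[0,\pi]$. No principal submatrix of order four is PSD. By Lemma~\ref{Lknown}a), supports of zeros have at most three elements, and every zero $u$ with a three-element support satisfies
\begin{equation}\label{strict}
(Au)_j>0\quad\text{for all } j\notin{\rm supp}(u).
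\end{equation}

\emph{Step 1: an oriented graph.} Call a triple \emph{active} if it is the support of a zero. Call two indices \emph{adjacent} if they lie in an active triple. A nonadjacent pair $\{i,j\}$ is itself a support, so $A_{ij}=-1$.

Each index $i$ is nonadjacent to at most one other index. Indeed, if there were two, $j$ and $l$, then $A(e_i+e_j)\ge0$ would give $A_{jl}=1$, and $2e_i+e_j+e_l$ would be a zero.

Write $i\to j$ if $\Delta(e_i,e_j,e_l)>0$ for an active triple $\{i,j,l\}$. The sign does not depend on $l$. To see this, let $u$ be a zero on $\{i,j,l\}$ and let $\{i,j,l'\}$ be another active triple. By (\ref{strict}), Lemma~\ref{Lorient} applies to $(e_i,e_j,u,e_{l'})$, and $\Delta(e_i,e_j,u)=u_l\Delta(e_i,e_j,e_l)$. Thus every adjacent pair has exactly one direction, and every active triple is a directed cycle.

\emph{Step 2: an inequality for angles.} We claim that for $b\ne c$,
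\begin{equation}\label{star}
d_{bc}<|d_{ab}-d_{ac}|\qquad\text{if } a\to b,\ a\to c,\ \text{ or if } b\to a,\ c\to a.
\end{equation}
Changing the sign of $\Delta$ reverses all arcs, so it suffices to treat the first case. Take zeros $u,u'$ on active triples containing $\{a,b\}$ and $\{a,c\}$, respectively. These triples are cyclic, so $u_c=u'_b=0$. By (\ref{strict}), $A[u,e_c]>0$ and $A[u',e_b]>0$.

If (\ref{star}) fails, then $A_{bc}\le\cos(d_{ab}-d_{ac})$. Choose $t\ge0$ such that $y:=e_b+tu$ satisfies $A[y,e_c]=\cos(d_{ab}-d_{ac})$. We also have $A[y]=1$ and $A[y,e_a]=\cos d_{ab}$. Hence the independent vectors $e_a,y,e_c$ have the same Gram matrix as three planar unit vectors at angles $0,d_{ab},d_{ac}$, and $A$ is PSD on their span.

Lemma~\ref{Lorient}, applied to $(e_a,y,u,e_c)$, gives $\Delta(e_a,y,e_c)>0$, because $\Delta(e_a,y,u)=\Delta(e_a,e_b,u)>0$. Since $A[u',y]\ge A[u',e_b]>0$, the lemma also applies to $(e_a,e_c,u',y)$ and gives $\Delta(e_a,e_c,y)>0$. These two inequalities contradict each other, so (\ref{star}) holds.

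In (\ref{star}) we have $d_{bc}<\pi$, so $b$ and $c$ are adjacent. If $a\to b\to c$ and $a\to c$, then (\ref{star}) gives $d_{bc}<|d_{ab}-d_{ac}|$ and $d_{ab}<|d_{ac}-d_{bc}|$. The second inequality excludes $d_{ab}>d_{ac}+d_{bc}$, so the first one yields (\ref{C1}). It follows that the set $N^+(a)$ of out-neighbours of $a$ induces a tournament without directed cycles, ordered by the numbers $d_{ab}$. The same holds for the set $N^-(a)$ of in-neighbours.

\emph{Step 3: the carousel.} This step adapts the description of locally transitive tournaments (see \cite{Brouwer}) to allow missing arcs. Every index $a$ lies in an active triple, so $N^+(a)\neq\emptyset$. Let $\sigma(a)$ be the element of $N^+(a)$ with arcs to all its other elements. Then
\begin{equation}\label{incl}
N^+(a)\setminus\{\sigma(a)\}\subset N^+(\sigma(a)),\qquad N^-(\sigma(a))\setminus\{a\}\subset N^-(a).
\end{equation}
For the second inclusion, note that an index $x$ on its left side is adjacent to $a$, and $a\to x$ would imply $\sigma(a)\to x$. This inclusion shows that $\sigma$ is injective.

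Let $Z$ be a cycle of the permutation $\sigma$. It is a directed cycle, so $|Z|\ge3$. An index $x\notin Z$ would be adjacent to some element of $Z$, and (\ref{incl}) would give $Z\subset N^-(x)$ or $Z\subset N^+(x)$. Both are impossible by Step 2. Hence we can number the indices by $\Z_n$ so that $\sigma(a)=a+1$. Then (\ref{incl}) shows that
$$N^+(a)=\{a+1,\dots,a+k^+(a)\},\qquad N^-(a)=\{a-k^-(a),\dots,a-1\}$$
for some positive integers $k^\pm(a)$.

The arc $a\to a+1$ lies in a directed triangle $a\to a+1\to c\to a$. Here $c\in N^+(a+1)\setminus N^+(a)$ and $c\in N^-(a)\setminus N^-(a+1)$. With (\ref{incl}) this gives $k^+(a+1)\ge k^+(a)$ and $k^-(a+1)\le k^-(a)$. So $k^+$ and $k^-$ are constant, and counting arcs shows that they have a common value $k$. Clearly $n\ge2k+1$. On the other hand, $c$ lies in both $N^+(a+1)$ and $N^-(a)$, which forces $n-k\le k+1$. Thus $n=2k+1$, and the oriented graph is the carousel. $\ \Box$

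\begin{corollary}\label{Cnec}
Let $A\in\cop$ be extremal, or a normal of a maximal face. Then either $(p,q)\in\{(1,0),(1,1)\}$, or $p\ge3$ and $q\ge2$. If $p=3$ and $A$ is nonsingular, then $n$ is odd.
\end{corollary}
{\bf Proof.} We may assume that $A$ is neither of rank one nor a multiple of some $E_{ij}$. Then its zeros span $\R^n$, and every row with a zero diagonal entry is zero. For extremal matrices this follows from Lemma~\ref{Lknown}c),d), and for normals from Lemmas~\ref{Lnormal} and~\ref{Lknown}a). Deleting the zero rows and applying Lemma~\ref{Lbounds} gives $p\ge3$ and $q\ge2$.

For normals, the last assertion follows from Lemma~\ref{Lnormal} and Theorem~\ref{Tparity}. By Theorem~\ref{TD} it then holds for exposed matrices. By Straszewicz's theorem \cite[Theorem 18.6]{Rock}, applied to a compact base of $\cop$, every extremal matrix is a limit of exposed ones. Since the inertia is constant near a nonsingular matrix, the assertion holds for extremal matrices too. $\ \Box$

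\section{Exposed Matrices of the Cone $\cop$ with Prescribed Inertia}\label{S4}

\subsection{Preliminary Results}

We first recall how to add a zero eigenvalue. The operation is due to Baumert \cite{Baumert}; it is the matrix $B(A,\{1\})$ of \cite{KT}.

\begin{proposition}\label{Pdup}
Let $A$ be exposed, with positive diagonal and inertia $(p,q,z)$, $p\ge3$. Then the form $\tilde A[(x,t)]:=A[x+te_1]$ is exposed, has positive diagonal, and has inertia $(p,q,z+1)$.
\end{proposition}
{\bf Proof.} Only exposedness needs proof. Let a copositive $B$ vanish at the zeros of $\tilde A$. Its restrictions to $t=0$ and to $x_1=0$ are multiples of $A$. The two factors have a common value $\alpha$, since deleting one index from $A$ leaves a nonzero matrix. So $B-\alpha\tilde A$ is the form $\beta x_1t$. By Lemma~\ref{Lnormal}, $\tilde A$ has a zero with $x_1t>0$. Hence $\beta=0$. $\ \Box$

\medskip

The next matrix is taken from \cite[Section 7.2]{Hcirc}. We verify the properties that we need.

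\begin{proposition}\label{Pq2}
Let $n\ge5$ and $\varphi=\pi/n$. Let $A$ be the symmetric circulant matrix with
$$A_{ii}=2+4\cos\varphi\cos3\varphi,\qquad A_{i,i\pm1}=-2(\cos\varphi+\cos3\varphi),\qquad A_{i,i\pm2}=1,$$
and all other entries zero. Then $A$ is exposed and $\In(A)=(n-2,2,0)$.
\end{proposition}
{\bf Proof.} The eigenvalues are $4(\cos2j\varphi-\cos\varphi)(\cos2j\varphi-\cos3\varphi)$, $j\in\Z_n$. They are negative for $j=\pm1$ and positive otherwise.

The function $f(t)=\sin((t-1)\varphi)\sin(t\varphi)\sin((t+1)\varphi)$ is a combination of $\sin t\varphi$ and $\sin3t\varphi$, and it vanishes at $0,\pm1,n,n\pm1$. Hence $A(f(0),\dots,f(n-1))^\top=2f(2)e_0$. So $g_i:=A^{-1}e_i$ is nonnegative and vanishes exactly at $i-1,i,i+1$. Note that $A[g_i,x]=x_i$ and $\gamma:=A[g_{i-1},g_{i+1}]>0$.

Let $x\ge0$ and $x_i=0$. The vector $y:=x-(x_{i+1}g_{i-1}+x_{i-1}g_{i+1})/\gamma$ is $A$-orthogonal to $g_{i-1},g_i,g_{i+1}$. The $A$-orthogonal complement of $\{g_{i-1},g_{i+1}\}$ has inertia $(n-3,1,0)$ and contains the isotropic vector $g_i$. Therefore $A[y]\ge0$, and $A[x]=A[y]+2x_{i-1}x_{i+1}/\gamma\ge0$. Since $q=2$, no principal submatrix of order $n-1$ is PSD. By Lemma~\ref{Lalmost}, $A$ is copositive.

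Let a copositive $B$ vanish at the zeros $g_i$ and $g_i+g_{i+1}$. Then $Bg_i\ge0$, and $B(g_i+g_{i+1})$ is supported in $\{i,i+1\}$. Hence $Bg_i$ is a multiple of $e_i$, that is, $B=DA$ with $D$ diagonal. As $B$ is symmetric and $A_{i,i+1}\ne0$, the matrix $D$ is scalar. $\ \Box$

\medskip

We now define the family used in all other cases. Let $n=2k+1\ge5$ and $h:=2\pi/n$. Consider two configurations of points on the circle $\R/2\pi\Z$:
\begin{itemize}
\item[(I)] $\theta_k=\pi-\eta/2$ and $\theta_{k+1}=\pi+\eta/2$, where $0<\eta\le h$, and $\theta_j=jh$ for the other $j\in\Z_n$;
\item[(II)] $\theta_j=jh$ for all $j\in\Z_n$, together with one more point $\theta_*=5h/4$.
\end{itemize}
Let $N$ be the number of points, and let $\theta_{ij}\in(0,\pi)$ be their distances on the circle. Write $i\to j$ if the shorter arc from $\theta_i$ to $\theta_j$ is counterclockwise. On $\Z_n$ this is the carousel. In (II), the indices $*$ and $1$ are oriented in the same way towards every other index.

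Define symmetric weights by $\chi_{0,k}=1$, $\chi_{-1,0}=\chi_{k,k+1}=-1$, and $\chi_{ij}=0$ for the other pairs. For $\varepsilon>0$ and $0\le\tau<1$, let $A(\varepsilon,\tau)$ be the matrix with unit diagonal and off-diagonal entries $\cos d_{ij}$, where
\begin{equation}\label{family}
d_{ij}:=(1+3\varepsilon)\theta_{ij}-2\pi\varepsilon(1+\tau\chi_{ij}).
\end{equation}
In (II) we always take $\tau=0$. Configuration (I) with $\eta=h$ and $\tau=0$ gives the matrices of \cite{Lavi}. From now on, $\varepsilon<1/(2k)$ is so small that $d_{ij}\in(0,\pi)$ for all $\tau$. We say that $B$ \emph{annihilates} a tight triple $T$ if $(Bu(T))_T=0$.

\begin{proposition}\label{Pfamily}
The matrix $A=A(\varepsilon,\tau)$ has the following properties.
\begin{itemize}
\item[a)] Conditions (\ref{C1}) and (\ref{C2}) hold. All cyclic triples are tight except, when $\tau>0$, the triples $\{0,k,m\}$ with $k+2\le m\le2k-1$. Every pair in $\Z_n$ lies in a tight triple in $\Z_n$.
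\item[b)] In (I), let $\mathcal T$ be a family of tight triples that contains all triples $\{i,i+k,i+2k\}$. If $B$ annihilates every $T\in\mathcal T$, then there is $\alpha$ with $B_T=\alpha A_T$ for all $T\in\mathcal T$. In particular, $A$ is exposed.
\item[c)] $A$ has at least three positive eigenvalues. If $\tau$ and $\varepsilon$ are small enough, then $\In(A)=(3,N-3,0)$.
\end{itemize}
\end{proposition}
{\bf Proof.} a) The only triples with two pairs of nonzero weight are $\{-1,0,k\}$ and $\{0,k,k+1\}$, and both are cyclic. For a transitive triple we therefore have $d_{ac}-d_{ab}-d_{bc}\ge2\pi\varepsilon(1-\tau)>0$.

The angles of a cyclic triple have sum $2\pi-2\pi\varepsilon\tau\sum\chi_{ij}$. In the carousel, the two triples just named are the only cyclic ones through $\{-1,0\}$ or $\{k,k+1\}$. So $\sum\chi_{ij}$ is $1$ for the triples listed in a) and $0$ for the others. The three pairs of a listed triple lie in the tight triples $\{0,k,k+1\}$, $\{1,k,m\}$ and $\{0,k-1,m\}$. Since every pair of the carousel lies in a cyclic triple, a) follows.

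b) We use a monodromy argument, in the spirit of \cite{Hcirc}. For $j\in\Z$, put $c_j:=jk\in\Z_n$ and $T_j:=\{c_j,c_{j+1},c_{j+2}\}$. These triples are tight. Let $\omega_0:=0$ and $\omega_{j+1}:=\omega_j+d_{c_jc_{j+1}}$, and put $w_j:=(\cos\omega_j,\sin\omega_j)$. Then $A_{T_j}$ is the Gram matrix of $w_j,w_{j+1},w_{j+2}$, and $u(T_j)$ is their linear dependence.

Since $B$ annihilates $T_j$, the matrix $B_{T_j}$ is the Gram matrix of these vectors for some symmetric bilinear form $Q_j$ on $\R^2$. The forms $Q_j$ and $Q_{j+1}$ agree on the basis $w_{j+1},w_{j+2}$, so all $Q_j$ equal one form $Q$. As $c_{j+n}=c_j$, this form is invariant under rotation by
$$\omega_n=(1+3\varepsilon)2\pi k-2\pi\varepsilon(n+\tau)=2\pi k+2\pi\varepsilon(k-1-\tau)\notin\pi\Z.$$
Hence $Q$ is $\alpha$ times the Euclidean form, and $B-\alpha A$ has zero diagonal. For any $T\in\mathcal T$, the matrix $(B-\alpha A)_T$ likewise comes from a quadratic form on $\R^2$. That form vanishes at three pairwise nonparallel vectors, so it is zero. Taking all tight triples and using a) shows that $A$ is exposed.

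c) Let $T=\{a,b,c\}$ be tight. The form $A$ is positive definite on ${\rm span}\{e_a,e_b\}$. The $A$-orthogonal complement of this plane contains the isotropic vector $u(T)\notin\ker A$, so it contains a vector on which $A$ is positive. Thus $p\ge3$.

As $\varepsilon\to0$, we have, uniformly in $\tau$,
\begin{equation}\label{expand}
A(\varepsilon,\tau)=P+\varepsilon G_\tau+O(\varepsilon^2),\qquad (G_\tau)_{ij}=g(\theta_i-\theta_j)+2\pi\tau\chi_{ij}\sin\theta_{ij}.
\end{equation}
Here $G_\tau$ has zero diagonal, and $g$ is the $2\pi$-periodic function with $g(t)=(2\pi-3|t|)\sin|t|$ for $|t|\le\pi$. The matrix $P=(\cos(\theta_i-\theta_j))$ is PSD of rank two. Put $\hat x(m):=\sum_jx_j{\rm e}^{{\rm i}m\theta_j}$ and
$$W:=\ker P=\{x:\hat x(1)=0\},\qquad W_0:=\{x\in W:\hat x(0)=0\}.$$
For $m\ne\pm1$, the Fourier coefficients of $g$ are
$$\frac1\pi\int_0^\pi(2\pi-3t)\sin t\cos mt\,dt=\frac{2-(-1)^m}{1-m^2}.$$
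Since the points $\theta_j$ are distinct, it follows that
\begin{equation}\label{neg}
G_0[x]=-\sum_{|m|\ge2}\frac{2-(-1)^m}{m^2-1}\,|\hat x(m)|^2<0\qquad\text{for }x\in W_0\setminus\{0\}.
\end{equation}
So for small $\tau$ and $\varepsilon$ the form $A$ is negative definite on $W_0$, which has dimension $N-3$. $\ \Box$

\begin{remark}\rm
Configuration (II) gives copositive matrices of every even order $N\ge6$ with inertia $(3,N-3,0)$. They contain an exposed principal submatrix of rank $N-1$, so they are not sums of a PSD matrix and a nonnegative matrix. Thus the parity restriction comes from extremality, and does not hold for general matrices outside this sum.
\end{remark}

\subsection{Three positive eigenvalues and even rank}

The next result shows that Theorem~\ref{Tparity} has no analogue for the rank of a singular matrix.

\begin{proposition}\label{Psing}
For every odd $n\ge7$ there is an exposed matrix with unit diagonal and inertia $(3,n-4,1)$.
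\end{proposition}
{\bf Proof.} We use configuration (I) with $k\ge3$. Let $W_1:=\{x\in W_0:x_0=0\}$, so that $\dim W_1=n-4$. We shall find $\tau_1\in(0,1)$ and $\eta$ such that
\begin{itemize}
\item[(A)] $G_{\tau_1}$ is negative definite on $W_1$;
\item[(B)] $G_{\tau_1}$ is positive definite on a two-dimensional subspace of $W$.
\end{itemize}
This suffices. Indeed, $G_\tau$ is affine in $\tau$, so by (A) and (\ref{neg}) it is negative definite on $W_1$ for all $\tau\in[0,\tau_1]$. Fix a small $\varepsilon$. Then on this interval $A(\varepsilon,\tau)$ has at least $n-4$ negative and at least three positive eigenvalues. Its fourth largest eigenvalue is negative at $\tau=0$. It is positive at $\tau=\tau_1$, because by (\ref{expand}) the form is positive definite on the sum of $W^\perp$ and the subspace in (B). So this eigenvalue vanishes at some $\tau$, and the matrix there is exposed by Proposition~\ref{Pfamily}b).

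To obtain (A) and (B), let $\eta\to0$ and substitute
$$x_k=y/2+f/\sqrt\eta,\qquad x_{k+1}=y/2-f/\sqrt\eta.$$
The limit configuration has $n-1$ points, with $\theta_k$ and $\theta_{k+1}$ merged at $\pi$. Let $\bar x$ have the entry $y$ at $\pi$ and the entries $x_j$ at the other points. Let $\bar W$ and $\bar W_1$ be the corresponding subspaces, and put
$$\bar G_\tau:=(g(\theta_i-\theta_j))-2\pi\tau\sin h\;E_{-1,0}.$$
The function $g$ is Lipschitz, $\sin\theta_{0,k}=O(\eta)$, and $(G_\tau)_{k,k+1}=2\pi(1-\tau)\eta+O(\eta^2)$. Therefore
$$G_\tau[x]\ \longrightarrow\ \bar G_\tau[\bar x]-4\pi(1-\tau)f^2.$$
In the coordinates $(\bar x,f)$, the equations defining $W$ and $W_1$ converge to the independent equations defining $\bar W\times\R$ and $\bar W_1\times\R$. Hence the subspaces converge too.

On $\bar W_1$ we have $\bar G_\tau=\bar G_0$, which is negative definite by (\ref{neg}). So for every fixed $\tau_1<1$, condition (A) holds for small $\eta$. It remains to show that $\bar G_1$ is positive definite on a plane in $\bar W$. We can then choose $\tau_1$ close to $1$, and afterwards $\eta$ small.

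Put $\beta:=\theta_{k-1}=\pi-3h/2$ and $\gamma:=\theta_{k+2}=\pi+3h/2$. For $\alpha\in\{0,-h\}$, let $u=u^\alpha\in\bar W$ have the entries
$$u_\alpha=\sin(\gamma-\beta),\qquad u_\beta=\sin(\alpha-\gamma),\qquad u_\gamma=\sin(\beta-\alpha)$$
at the points $\alpha,\beta,\gamma$, and zeros elsewhere. On the four consecutive intervals of length $\pi$ in $[-2\pi,2\pi]$, we have $g(t)=(c-3t)\sin t$ with $c=-4\pi,-2\pi,2\pi,4\pi$, respectively. Using $\sum_\nu u_\nu\sin(\theta-\nu)=0$, where $\nu$ runs over $\alpha,\beta,\gamma$, we obtain
$$\sum_\nu u_\nu g(\theta-\nu)=s(\theta)+2\pi\begin{cases}
u_\alpha\sin|\theta-\alpha|,&\beta-\pi\le\theta\le\gamma-\pi,\\
u_\beta\sin|\theta-\beta|,&\gamma-\pi\le\theta\le\alpha+\pi,\\
u_\gamma\sin|\theta-\gamma|,&\alpha+\pi\le\theta\le\beta+\pi,
\end{cases}$$
where
$$s(\theta)=3\alpha u_\alpha\sin(\theta-\alpha)+(3\beta-2\pi)u_\beta\sin(\theta-\beta)+(3\gamma-4\pi)u_\gamma\sin(\theta-\gamma).$$
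The vector of values of $s$ is orthogonal to $\bar W$. Hence $\bar G_1[u^\alpha,\bar x]=2\pi(w^\alpha)^\top\bar x$ on $\bar W$, where $w^\alpha$ is the vector of values of the piecewise expression, minus $\sin h\;E_{-1,0}u^\alpha$.

The vector $w^\alpha$ vanishes at the four points $-h,0,\beta,\gamma$. So $\bar G_1$ vanishes identically on ${\rm span}\{u^0,u^{-h}\}$. The entries of $w^\alpha$ at the points $h$ and $\pi$ are
$$\sin3h\,\sin(h-\alpha)\qquad\text{and}\qquad\sin(3h/2)\sin(3h/2+\alpha).$$
These two pairs of numbers are independent, since
$$\sin h\sin(h/2)-\sin2h\sin(3h/2)=-\sin h\sin(5h/2)\ne0.$$
A vector of $\bar W$ supported on $\{h,\pi,\beta,\gamma\}$ can have arbitrary entries at $h$ and $\pi$. So we can complete $u^0,u^{-h}$ by two vectors of $\bar W$ to obtain the Gram matrix $\left(\begin{smallmatrix}0&I_2\\ I_2&*\end{smallmatrix}\right)$ for $\bar G_1$. Such a matrix has two positive eigenvalues. $\ \Box$

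\subsection{Adding positive eigenvalues}

We make a form from Proposition~\ref{Pfamily} slightly negative near one zero, and restore copositivity by adding squares that involve new variables.

\begin{proposition}\label{Padd}
For all $q\ge3$ and $r\ge1$ there is an exposed matrix with inertia $(3+r,q,0)$.
\end{proposition}
{\bf Proof.} \emph{Step 1: the initial matrix.} We choose $A=A(\varepsilon,\tau)$ of order $N=q+3$ and inertia $(3,q,0)$, a tight triple $I=\{a,b,c\}$, and an index $a'\notin I$, with the following property.
\begin{itemize}
\item[(H)] No tight triple other than $I$ contains $\{a,b\}$. Every $B$ that annihilates all tight triples other than $I$ lies in ${\rm span}\{A,E_{ab},E_{aa'}\}$.
\end{itemize}

If $N=2k+1$, then $k\ge3$. Take (I) with $\eta=h$ and small $\tau>0$, and put $(a,b,c)=(k,k+2,1)$, $a'=0$. The only other cyclic triple through $\{a,b\}$ is $\{0,k,k+2\}$, which is not tight. The other two pairs of $I$ lie in the tight triples $\{1,k,2k\}$ and $\{1,2,k+2\}$. Also, $I$ is not of the form $\{i,i+k,i+2k\}$. So (H) follows from Proposition~\ref{Pfamily}a),b).

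If $N=2k+2$, take (II) and put $(a,b,c)=(*,2,k+2)$, $a'=1$. Then $I$ is the only cyclic triple through $\{a,b\}$. Let $B$ be as in (H). By Proposition~\ref{Pfamily}b), some $B-\alpha A$ vanishes on $\Z_n\times\Z_n$. For a tight triple $T\ne I$ containing $*$, the matrix $(B-\alpha A)_T$ vanishes outside one row and column and has a positive kernel vector, so it is zero. Every pair $\{*,j\}$ with $j\ne1,2$ lies in such a triple; for $j=k+2$ take $\{*,3,k+2\}$. This proves (H).

Let $\mathcal U$ be the set of zeros $u(T)$ with $T\ne I$. It spans $\R^N$. Indeed, if $v\perp\mathcal U$, then $vv^\top=\alpha A+\beta E_{ab}+\gamma E_{aa'}$ by (H). Comparing ranks gives $\alpha=0$, and the diagonal then gives $v=0$.

\emph{Step 2: a perturbation.} Put $C:=A-\delta E_{ab}$ with small $\delta>0$. Then $\In(C)=(3,q,0)$ and $C[v]=0$ for $v\in\mathcal U$. Only the angle $d_{ab}$ has changed, so (\ref{C1}) still holds and (\ref{C2}) fails only for $I$. By Lemma~\ref{Ltour}, every principal submatrix of $C$ that omits an index of $I$ is copositive.

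Let $J$ be the complement of $I$, and put $u:=u(I)$, $w:=(Au)_J>0$ and $\kappa:=1/(2\delta u_au_b)$. The matrix $A_I$ is PSD with kernel $\R u_I$. Hence, as $\delta\to0$, we have $\In(C_I)=(2,1,0)$ and
$$-C_I^{-1}=\kappa u_Iu_I^\top+O(1),\qquad H:=-C_I^{-1}C_{IJ}=\kappa u_Iw^\top+O(1),$$
$$S:=C_J-C_{JI}C_I^{-1}C_{IJ}=\kappa ww^\top+O(1).$$
For small $\delta$ these three matrices have positive entries. Moreover,
$$C[x]=C_I[x_I-Hx_J]+S[x_J],\qquad \In(S)=(1,q-1,0).$$

Let $\xi:=(-(C_I^{-1})_{cc})^{-1/2}$ and $\zeta:=-\xi C_I^{-1}e_c>0$, extended by zeros outside $I$ when needed. Then $C[\zeta]=-1$. Define
$$\ell(x):=-C[\zeta,x]=\xi\,\big(x_c-(Hx_J)_c\big).$$
For small $\delta$ we have $\ell(v)<0$ for all $v\in\mathcal U$, because $v_J\neq0$. Fix such a $\delta$. Since $C_I$ has only one negative eigenvalue,
\begin{equation}\label{lower}
C[x]\ge S[x_J]-\ell(x)^2,\quad\text{with equality if } x_I-Hx_J\in\R\zeta.
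\end{equation}
We also have
\begin{equation}\label{half}
C[x]\ge0\quad\text{if } x\ge0\text{ and }\ell(x)\le0.
\end{equation}
Indeed, write $x=x'+\lambda\zeta$, where $\lambda\ge0$ and $x'\ge0$ has a zero coordinate in $I$. Then $C[x]=C[x']-2\lambda\ell(x)+\lambda^2\ge0$.

\emph{Step 3: the new form.} If $r=1$, put $J_0:=\{a'\}$, $v_1:=e_{a'}/\sqrt{S_{a'a'}}$ and $\rho:=2$.

If $r\ge2$, put $J_0:=\{a',a''\}$ with any other $a''\in J$. The matrix $S_{J_0}$ has positive entries and inertia $(1,1,0)$. So the nonnegative vectors $v$ supported in $J_0$ with $S[v]=1$ form an arc of a hyperbola, of some hyperbolic length $\phi>0$. Divide it into equal parts by points $v_1,\dots,v_r$, where $v_1$ and $v_r$ are multiples of $e_{a'}$ and $e_{a''}$. Thus
$$S[v_i,v_j]=\cosh\frac{(i-j)\phi}{r-1}.$$
Put $\rho:=S[v_1,v_2]>1$.

In both cases, let $x^\circ$ be the part of $x_J$ supported in $J_0$. For $x\in\R^N$ and $t\in\R^r$, define
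$$M:=\frac{\rho}{\rho-1},\qquad m_j(x):=\frac{S[v_j,x^\circ]}{\sqrt\rho},\qquad s_j:=t_j+\ell(x)-m_j(x),$$
$$\hat A[(x,t)]:=C[x]+M\sum_{j=1}^rs_j^2.$$
Since $(x,s)$ are linear coordinates, $\In(\hat A)=(3+r,q,0)$.

\emph{Step 4: copositivity.} Let $(x,t)\ge0$. By (\ref{half}) we may assume $\ell=\ell(x)>0$. From (\ref{lower}) and $S[x_J]\ge S[x^\circ]$ we get
\begin{equation}\label{pen}
\hat A[(x,t)]\ge S[x^\circ]-\ell^2+M\sum_j(\ell-m_j)_+^2,
\end{equation}
where $(\cdot)_+$ is the positive part. For $r=1$ we have $S[x^\circ]=\rho m_1^2$. The right side of (\ref{pen}) is then nonnegative for $\ell\le m_1$, and equals $(M-1)(\ell-\rho m_1)^2$ for $\ell\ge m_1$.

For $r\ge2$, write $x^\circ=\lambda v_j+\mu v_{j+1}$ with $\lambda,\mu\ge0$. Then
$$S[x^\circ]=\lambda^2+2\rho\lambda\mu+\mu^2,\qquad m_j=\frac{\lambda+\rho\mu}{\sqrt\rho},\qquad m_{j+1}=\frac{\rho\lambda+\mu}{\sqrt\rho}.$$
Put $\ell_*:=\sqrt\rho\,(\lambda+\mu)\ge\max\{m_j,m_{j+1}\}$. Expanding both sides verifies that
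\begin{equation}\label{square}
S[x^\circ]-\ell^2+M(\ell-m_j)^2+M(\ell-m_{j+1})^2=(2M-1)(\ell-\ell_*)^2.
\end{equation}
Let $\Phi(\ell)$ be the right side of (\ref{pen}) with only the summands $j$ and $j+1$ retained, and let $m:=\min\{m_j,m_{j+1}\}$. The function $\Phi$ is continuously differentiable, decreasing on $[0,m]$, and convex on $[m,\infty)$ because $M>1$. By (\ref{square}), $\Phi(\ell_*)=\Phi'(\ell_*)=0$. Hence $\Phi\ge0$ on $[0,\infty)$, and $\hat A$ is copositive.

\emph{Step 5: exposedness.} The form $\hat A$ has the following zeros.
\begin{itemize}
\item[(i)] $x\in\mathcal U$ and $t_j=m_j(x)-\ell(x)>0$ for all $j$. Here $s=0$.
\item[(ii)] $x_J=\lambda v_j+\mu v_{j+1}\ne0$ with $\lambda,\mu\ge0$, $x_I=Hx_J+\ell_*\zeta>0$, and $t_i=(m_i(x)-\ell_*)_+$ for all $i$. For $r=1$, omit the terms with $\mu$.
\end{itemize}
In (ii) we have $\ell(x)=\ell_*$ and $m_i(x)\ge\ell_*$ for $i\ne j,j+1$. Therefore
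$$s=\frac{\rho-1}{\sqrt\rho}\,(\lambda e_j+\mu e_{j+1}),$$
and the form vanishes by (\ref{lower}) and Step 4. If $\mu=0$, then $t_i>0$ for $i\ge j+2$.

Let a copositive form $B$ vanish at all these zeros, and write it as $B_0[x]+2s^\top Lx+D[s]$. At each zero, the derivatives of $B$ with respect to the positive coordinates of $(x,t)$ vanish. At the zeros (i), the $t$-derivatives give $Lx=0$. Since $\mathcal U$ spans $\R^N$, we get $L=0$. The $x$-derivatives then show that $B_0$ annihilates all tight triples other than $I$. By (H), for some $\alpha,\beta,\gamma$ and a symmetric matrix $D'$,
$$(B-\alpha\hat A)[(x,t)]=\beta x_ax_b+\gamma x_ax_{a'}+D'[s].$$

This difference satisfies the same conditions on values and derivatives. The vector $s$ does not depend on $x_a$ or $x_b$. Hence, at the zero (ii) with $x_J=v_1$, the derivatives in $x_b$ and $x_a$ give $\beta=\gamma=0$. The values at the zeros (ii) now give $D'_{ij}=0$ for $|i-j|\le1$. The $t_i$-derivatives at the zeros with $x_J=v_j$ give $D'_{ij}=0$ for $i\ge j+2$. Thus $B=\alpha\hat A$, and $\hat A$ is exposed. $\ \Box$

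\subsection{The list of inertias}

The second main result combines the preceding statements.

\begin{theorem}\label{Tmain}
Let $n\ge2$, and let $p,q,z$ be nonnegative integers with $p+q+z=n$. The following are equivalent.
\begin{itemize}
\item[a)] Some maximal face of $\cp$ has a normal with inertia $(p,q,z)$.
\item[b)] Some extremal matrix of $\cop$ has inertia $(p,q,z)$.
\item[c)] Some exposed matrix of $\cop$ has inertia $(p,q,z)$.
\item[d)] Either $(p,q)\in\{(1,0),(1,1)\}$, or $p\ge3$, $q\ge2$ and $(p,q,z)$ is not of the form $(3,q,0)$ with $q$ odd.
\end{itemize}
If $p\ge3$, the matrix in c) can be chosen with positive diagonal.
\end{theorem}
{\bf Proof.} Condition c) implies b), and it implies a) by Theorem~\ref{TD}. Each of a) and b) implies d) by Corollary~\ref{Cnec}.

Assume d). If $p=1$, then c) follows from Lemma~\ref{Lnormal}. If $p\ge3$, exposed matrices with the least admissible $z$ are given by
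\begin{itemize}
\item Proposition~\ref{Pq2} for $(p,2,0)$;
\item Proposition~\ref{Pfamily}, configuration (I), for $(3,q,0)$ with $q$ even;
\item Proposition~\ref{Psing} for $(3,q,1)$ with $q$ odd;
\item Proposition~\ref{Padd} for $(p,q,0)$ with $p\ge4$ and $q\ge3$.
\end{itemize}
None of these matrices has a zero row, so their diagonals are positive by Lemma~\ref{Lknown}d). Proposition~\ref{Pdup} gives all larger values of $z$. $\ \Box$

\section{Conclusion}\label{S5}

Normals of maximal faces of $\cp$, exposed matrices of $\cop$ and extremal matrices of $\cop$ have the same inertias, and Theorem~\ref{Tmain} lists them. For a nonsingular normal of order $n\ge5$, the number of negative eigenvalues takes exactly the values $2,\dots,n-3$ when $n$ is odd, and $2,\dots,n-4$ when $n$ is even.

Two questions are left open. The first is to determine which face dimensions are compatible with a given inertia, which would connect Theorem~\ref{Tmain} with the estimates of \cite{KT}. The second is to describe the angles on the carousel for which $(\cos d_{ij})$ has inertia $(3,n-3,0)$. The proof of Proposition~\ref{Psing} shows that (\ref{C1}) and (\ref{C2}) do not suffice for $n\ge7$.

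\end{document}
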